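# Fast transforms for multivariate polynomials with local recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for polynomial signal models in several variables usually rely on separation of variables or on the decomposition property of Chebyshev polynomials. We show that a recurrence relation suffices. Fix $d$ and consider a basis of $\mathbb C[x_1,\dots,x_d]$ indexed by points of $\mathbb Z^d$, with linearly growing degrees, on which each variable acts by a recurrence of bounded range. The recurrence coefficients are arbitrary. Then an expansion with indices of size at most $n$ can be converted to monomials in $O(N\log^2N)$ exact arithmetic operations, where $N=n^d$. The inverse conversion takes $O(N\log^2N)$ operations for orthogonal bases and $O(N\log^3N)$ for bases triangular in a monomial order. The forward algorithm and the triangular inverse can be built from the recurrence coefficients by a randomized procedure in $O(N\log^3N)$ operations. This extends the theorem of Driscoll, Healy and Rockmore to every fixed dimension. It gives quasi-linear transforms for the Heckman–Opdam, Macdonald and Koornwinder polynomials of every root system.

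## I. Introduction

Images and volume data live on lattices, and their natural filters combine neighbouring samples. Algebraic signal processing [1] describes this situation by a basis of multivariate polynomials. Multiplication by a variable is a shift, and the recurrence relation of the basis records the weights with which a sample is passed to its neighbours. The Fourier transform evaluates the basis at the common zeros of an ideal. For $N$ samples it is a dense matrix with $N^2$ entries, so the usefulness of a model depends on a fast algorithm.

Such algorithms were derived for the hexagonal lattice by Püschel and Rötteler [2] and in three dimensions by Seifert, Hüper and Uhl [3]. Seifert [4] gave a scheme for all weight lattices. These works use that multivariate Chebyshev polynomials are closed under composition. As stressed in [4], this is a very special property. It is in general lost when the weights are allowed to vary over the lattice.

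In one variable the decomposition property saves only a logarithm. Driscoll, Healy and Rockmore [5] proved that every three-term recurrence has an $O(N\log^2N)$ transform. De Sa, Gu, Puttagunta, Ré and Rudra [6] extended this to recurrences of bounded width. Their cost is quadratic in the width, and a recurrence on a cube of side $n$ has width of order $n^{d-1}$ when its points are listed in a row. The quasi-linear multivariate algorithms that we know of treat families which reduce to Fourier sums or to univariate transforms, such as tensor products [7] and the classical polynomials on the triangle and the disk [8]. We know of none for the Heckman–Opdam or Macdonald polynomials of higher rank with general parameters.

In this paper we prove the multivariate form of the theorem of [5]. For fixed $d$, every polynomial basis with linearly growing degrees and recurrences of bounded range on a $d$-dimensional lattice has a quasi-linear transform. We assume no symmetry, no formula for the coefficients, and no non-vanishing of any of them. The inverse is quasi-linear for triangular and for orthogonal bases.

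The proof uses all $d$ recurrences at once. Although a cube of side $m$ has about $m^{d-1}$ boundary points, we show that its basis elements are combinations of a *bounded* number of them, with rational coefficients of degree $O(m)$. The count behind this is in the spirit of the dimension bounds for harmonic functions of Colding and Minicozzi [9]. The resulting elimination is an exact analogue of recursive skeletonization [10], and the inverse uses relaxed multiplication [11].

Section II states the theorem. Section III proves the bounds on rank and degree, and Section IV derives the algorithms. Section V applies them to finite signal models and to root systems.

## II. Algebraic signal processing and local bases

A signal model consists of a filter algebra, a signal module and a $z$-transform. We take $\mathbb C[x]=\mathbb C[x_1,\dots,x_d]$ as both algebra and module. A basis $(p_\lambda)$ defines the $z$-transform $(s_\lambda)\mapsto\sum s_\lambda p_\lambda$. A finite model arises by passing to the quotient by a zero-dimensional radical ideal $I$, for which finitely many of the $p_\lambda$ form a basis. Its Fourier transform is the matrix $(p_\lambda(\alpha))$, where $\alpha$ runs through the zeros of $I$.

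We write $|\lambda|$ for the maximum norm and $\deg$ for the total degree.

**Definition 1.** Let $h,\delta$ be positive integers and let $0\in\Lambda\subseteq\mathbb Z^d$. A basis $(p_\lambda)_{\lambda\in\Lambda}$ of $\mathbb C[x]$ is *local* if $p_0=1$, $\deg p_\lambda\le\delta|\lambda|$, and

$$x_i\,p_\lambda=\sum_{\mu\in\Lambda,\ |\mu-\lambda|\le h}a^i_{\lambda\mu}\,p_\mu\qquad(1\le i\le d,\ \lambda\in\Lambda). \tag{1}$$

It is *triangular* if $\Lambda=\mathbb N^d$ and $p_\lambda-x^\lambda$ contains only monomials $x^\mu$ with $\mu\prec\lambda$. Here $\prec$ is a monomial order that compares exponents lexicographically by $d$ independent integer linear forms $w_1,\dots,w_d$.

It is *orthogonal* if there is a linear functional $\mathcal L$ such that $\mathcal L(p_\lambda p_\mu)\ne0$ exactly when $\lambda=\mu$.

By (1), a polynomial of degree at most $n$ is a combination of the $p_\lambda$ with $|\lambda|\le hn$.

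We count arithmetic operations and zero tests in $\mathbb C$. Roots of unity are available, so a Toeplitz product of size $L$ costs $O(L\log L)$. A *linear circuit* uses only additions and multiplications by precomputed constants. Implied constants depend only on $d,h,\delta$ and the forms $w_i$.

**Theorem 2.** *Let $(p_\lambda)$ be a local basis, let $n\ge2$, and put $N=n^d$.*

*i) The monomial coefficients of $\sum_{|\lambda|\le n}s_\lambda p_\lambda$ are computed from $(s_\lambda)$ by a linear circuit of size $O(N\log^2N)$.*

*ii) If the basis is triangular, the expansion of a polynomial of degree at most $n$ in the $p_\lambda$ is computed from its monomial coefficients by a linear circuit of size $O(N\log^3N)$.*

*iii) If the basis is orthogonal, the same expansion is computed by a linear circuit of size $O(N\log^2N)$.*

*iv) Given the $a^i_{\lambda\mu}$ with $|\lambda|=O(n)$, a randomized algorithm constructs the circuits in i) and ii) in $O(N\log^3N)$ operations. It is correct with probability at least $1-1/n$. The same holds for iii) if the numbers $\mathcal L(x^\alpha)$ and $\mathcal L(p_\lambda^2)$ with $|\alpha|,|\lambda|=O(n)$ are also given.*

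**Remark 3.** Every undirected model, meaning one with $a^i_{\lambda\mu}=a^i_{\mu\lambda}$, is orthogonal. Take $\mathcal L(f)$ to be the coefficient of $p_0$ in $f$. The shifts are symmetric matrices, so $\mathcal L(fg)$ is the dot product of the coefficient vectors of $f$ and $g$.

## III. Recurrence relations on cubes

Let $K=\mathbb C(x_1,\dots,x_d)$, and introduce formal vectors $e_\lambda$ for $\lambda\in\Lambda$. Define the shifts and the *relations* by

$$A_ie_\lambda=\sum_\mu a^i_{\lambda\mu}e_\mu,\qquad q_{i,\lambda}=x_ie_\lambda-A_ie_\lambda .$$

For $S\subseteq\mathbb Z^d$, let $F(S)$ be the $K$-span of the $e_\lambda$, and $Q(S)$ the $K$-span of the $q_{i,\lambda}$, with $\lambda\in S\cap\Lambda$. The $K$-linear map $e_\lambda\mapsto p_\lambda$ annihilates all relations. We write $\mathbb C^S$ for the complex span of the $e_\lambda$ with $\lambda\in S\cap\Lambda$.

For $J\subseteq\{1,\dots,d\}$, put $K_J=\mathbb C(x_i:i\in J)$. Let $F_J(S)$ and $Q_J(S)$ be the corresponding spans over $K_J$, where $Q_J$ uses only the relations with $i\in J$.

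We shall use the following observation. Let $v\in\mathbb C^S$, let $g$ be a polynomial of degree at most $k$ in the variables indexed by $J$, and let $S'$ be the set of points within distance $hk$ of $S$. Then $g(A)v\in\mathbb C^{S'}$ and

$$g(x)v-g(A)v\in\sum_{i\in J}\ \sum_{\mu\in S'\cap\Lambda}\mathbb C[x_j:j\in J]\;q_{i,\mu}. \tag{2}$$

For a monomial $g$ this follows by replacing one factor $A_i$ at a time by $x_i$. The general case follows by linearity.

A *cube of side $m$* is a translate $B$ of $\{0,\dots,m-1\}^d$. In this section $m$ is a multiple of $h$. We denote by $B_t$ the concentric cube of side $(2t+1)m$, so that $Q(B_t)\subseteq F(B_{t+1})$.

The first lemma says that each recurrence removes one power of $m$ from the dimension.

**Lemma 4.** *For all $J$ and all integers $t\ge0$,*

$$\dim_{K_J}\frac{F_J(B_t)}{F_J(B_t)\cap Q_J(B_{t+d})}\le(2t+2d+1)^d\,h^{|J|}\,m^{d-|J|}.$$

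*Proof.* Call this dimension $r$. It is the difference of the ranks of two matrices with polynomial entries. For $b\in\mathbb C^J$, let $Q_b$ be the complex span of the relations defining $Q_J(B_{t+d})$, evaluated at $b$. For $b$ outside a hypersurface, evaluation changes neither rank. The image of $\mathbb C^{B_t}$ modulo $Q_b$ then has dimension $r$.

Put $k=m/h$, and choose a translate $\Gamma\subset\mathbb C^J$ of $\{0,\dots,k-1\}^J$ that avoids this hypersurface. For $a\in\Gamma$, let $L_a$ be the product Lagrange polynomial that equals $1$ at $a$ and $0$ at the other points of $\Gamma$. Its degree is less than $dk$. For $v\in\mathbb C^{B_t}$, observation (2) gives $L_a(A)v\in\mathbb C^{B_{t+d}}$ and

$$L_a(A)v\equiv L_a(b)\,v\pmod{Q_b}\qquad(b\in\Gamma).$$

Consider the diagonal map

$$\mathbb C^{B_{t+d}}\longrightarrow\bigoplus_{b\in\Gamma}\mathbb C^{B_{t+d+1}}/Q_b .$$

It sends $L_a(A)v$ to the class of $v$ in the summand $a$, and to zero in all other summands. Its rank is therefore at least $rk^{|J|}$. Hence $rk^{|J|}\le(2t+2d+1)^dm^d$. ∎

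Define the *local rank*

$$r_t(B)=\dim_K F(B)/\bigl(F(B)\cap Q(B_t)\bigr).$$

It is non-increasing in $t$. Lemma 4 with $J=\{1,\dots,d\}$ gives

$$r_t(B)\le R:=(2d+1)^dh^d\qquad(t\ge d). \tag{3}$$

Thus a bounded number of the $e_\lambda$ express all the others in $B$. Cramer's rule alone bounds the degrees of the coefficients only by $O(m^d)$, which is too large for a fast algorithm. The bound improves to $O(m)$ as soon as the rank stays constant for a few steps.

**Lemma 5.** *Suppose that $r_t(B)=r_{t+d+1}(B)$. Let $(e_\sigma)_{\sigma\in\Sigma}$, with $\Sigma\subseteq B\cap\Lambda$, be a basis of $F(B)$ modulo $Q(B_t)$, and write*

$$e_\lambda\equiv\sum_{\sigma\in\Sigma}c_{\lambda\sigma}e_\sigma\pmod{Q(B_t)}\qquad(\lambda\in B\cap\Lambda).$$

*Let $D\in\mathbb C[x]$ be the least common denominator of all the $c_{\lambda\sigma}$. Then $D$ and all $Dc_{\lambda\sigma}$ have degree at most*

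$$H=(2t+2d+3)^dh^{d-1}m$$

*in each variable.*

*Proof.* Fix $i$ and let $J=\{1,\dots,d\}\setminus\{i\}$. By Lemma 4, the $K_J$-space

$$U=F_J(B_{t+1})/\bigl(F_J(B_{t+1})\cap Q_J(B_{t+d+1})\bigr)$$

has dimension at most $H$. Choose a basis of $U$ and work in $K\otimes_{K_J}U$.

The coordinates of each $e_\lambda$ are independent of $x_i$. For $\mu\in B_t\cap\Lambda$, the relations $q_{j,\mu}$ with $j\in J$ become zero. The relations $q_{i,\mu}$ have coordinates in $K_J[x_i]$ of degree at most one. Choose a maximal $K$-independent set $\mathcal M$ among the images of the latter.

The vectors in $\mathcal M$ and the images of the $e_\sigma$ are jointly independent. Otherwise a nontrivial combination of the $e_\sigma$ would lie in $Q(B_{t+d+1})$, contrary to $r_t(B)=r_{t+d+1}(B)$.

These vectors thus form a matrix of full column rank with at most $H$ columns. The image of $e_\lambda$ lies in its column space, and its coefficient on $e_\sigma$ is $c_{\lambda\sigma}$. Fix one nonzero maximal minor $\Delta$. Cramer's rule gives

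$$c_{\lambda\sigma}=\Delta_{\lambda\sigma}/\Delta,$$

where $\Delta$ and all $\Delta_{\lambda\sigma}$ lie in $K_J[x_i]$ and have degree at most $H$.

The family consisting of $D$ and all $Dc_{\lambda\sigma}$ has no common factor in $\mathbb C[x]$. By Gauss's lemma it has none in $K_J[x_i]$. Multiplying it by $\Delta/D$ gives the polynomials $\Delta$ and $\Delta_{\lambda\sigma}$. By Bézout's identity, $\Delta/D\in K_J[x_i]$. So $D$ and all $Dc_{\lambda\sigma}$ have degree at most $H$ in $x_i$. ∎

## IV. FFT algorithm for local bases

### A. Skeletons

Fix the constants

$$t_0=\max(d,h\delta),\qquad \tau=t_0+(R+1)(d+3),\qquad \eta=(2\tau+2d+3)^dh^{d-1}.$$

The radix of the algorithm is $\tau$. Put $m_j=h\tau^j$, and let $\ell$ be minimal with $m_\ell\ge2n+1$. Tile $\mathbb Z^d$ by cubes of side $m_\ell$ so that one of them, the *top cube*, contains all $\lambda$ with $|\lambda|\le n$. Subdivide repeatedly to obtain the cubes of level $j$, of side $m_j$, for $0\le j\le\ell$. The cubes of level $-1$ are single points. The *children* of a cube are the cubes of the preceding level inside it.

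If the basis is triangular, let $\prec$ be its order, extended to $\mathbb Z^d$ by the forms $w_i$. Otherwise take the lexicographic order. Write $\nu(g)$ for the leading exponent of a polynomial $g$. Extend $\nu$ to $K$ by $\nu(f/g)=\nu(f)-\nu(g)$ and $\nu(0)=-\infty$.

We attach to each cube $B$ a *skeleton* $\Sigma_B\subseteq B\cap\Lambda$ and a $K$-linear projection

$$\phi_B:F(B)\to F(\Sigma_B),\qquad \phi_B(e_\lambda)=\sum_{\sigma\in\Sigma_B}c^B_{\lambda\sigma}e_\sigma .$$

At level $-1$ we take $\Sigma_B=B\cap\Lambda$ and the identity map.

Let $\phi_j$ be the direct sum of the projections of level $j$. For a cube $B$ of that level we also keep a *relation list* $\mathcal Q_B$. This is a basis of $\phi_j(Q(B))$ consisting of vectors of the form $\phi_j(q_{i,\lambda})$ with $\lambda\in B\cap\Lambda$.

**Proposition 6.** *These data can be chosen so that every cube $B$ of level $j\ge0$ has the following properties.*

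*i) There is an integer $t(B)$ with $t_0\le t(B)\le\tau$ such that*

$$\ker\phi_B=F(B)\cap Q(B_{t(B)}),\qquad r_{t(B)}(B)=r_{t(B)+d+1}(B)=|\Sigma_B|\le R .$$

*ii) For each child $C$ and each $\lambda\in C\cap\Lambda$,*

$$c^B_{\lambda\sigma}=\sum_{\kappa\in\Sigma_C}c^C_{\lambda\kappa}\,c^B_{\kappa\sigma}.$$

*iii) $\nu(c^B_{\lambda\sigma})\preceq\lambda-\sigma$ for all $\lambda,\sigma$.*

*iv) The list $\mathcal Q_B$ has at most $3^dR$ elements. This list, the skeleton, and the coefficients $c^B_{\kappa\sigma}$ for skeleton points $\kappa$ of children are obtained from the skeletons and lists of level $j-1$ near $B$ by $O(1)$ operations in $K$ and comparisons of leading exponents. Only lists of cubes inside $B_{\tau+1}$ are used.*

*Proof.* We use induction on $j$. Write $\phi=\phi_{j-1}$ and define

$$Z_t=\{v\in F(B):\phi v\in\phi(Q(B_t))\},\qquad r'_t=\dim_KF(B)/Z_t .$$

The space $\phi(F(B))$ has the skeleton points of the children as a basis. The space $\phi(Q(B_t))$ is spanned by the lists of level $j-1$ inside $B_t$. For $t\le\tau$, the quotient $F(B)/Z_t$ can therefore be computed by linear algebra of bounded size over $K$.

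We claim that

$$F(B)\cap Q(B_t)\subseteq Z_t\subseteq F(B)\cap Q(B_{t+2}). \tag{4}$$

The first inclusion is clear. For the second, suppose that $\phi v=\phi u$ with $v\in F(B)$ and $u\in Q(B_t)$. Then $v-u$ lies in the sum of the spaces $\ker\phi_C$ over the cubes $C\subseteq B_{t+1}$ of level $j-1$. If $j=0$, these kernels vanish. If $j>0$, each is contained in the span of the relations within distance $\tau m_{j-1}=m_j$ of $C$. Hence $v-u\in Q(B_{t+2})$, which proves (4).

In particular, $r_{t+2}(B)\le r'_t\le r_t(B)$. By (3), the $R+2$ numbers

$$r'_{t_0},\quad r'_{t_0+(d+3)},\quad\dots,\quad r'_\tau$$

form a non-increasing sequence in $\{0,\dots,R\}$. So two consecutive ones agree, say $r'_t=r'_{t+d+3}$. Then all terms in

$$r'_{t+d+3}\le r_{t+d+3}(B)\le r_{t+2}(B)\le r'_t$$

are equal, and the second inclusion in (4) is an equality. Put $t(B)=t+2$.

The skeleton points of the children span $F(B)/Z_t$. Among their subsets that form a basis, choose $\Sigma_B$ so that the determinant of the vectors $x^{-\sigma}e_\sigma$, $\sigma\in\Sigma_B$, has the largest value of $\nu$. Determinants are taken in any fixed basis of the quotient. Let $\phi_B$ be the projection onto $F(\Sigma_B)$ with kernel $Z_t$. This proves i).

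For each child $C$ we have $\ker\phi_C\subseteq Z_t$. Thus $\phi_j=\phi_j\phi_{j-1}$, which is ii).

If $\kappa$ is a skeleton point of a child, Cramer's rule writes $x^{\sigma-\kappa}c^B_{\kappa\sigma}$, up to sign, as one of the determinants just compared divided by the chosen one. This gives iii) for $\lambda=\kappa$. The general case follows from ii) and induction.

Once the projections of $B$ and its neighbours are known, apply $\phi_j$ to the lists of the children of $B$. The resulting vectors span $\phi_j(Q(B))$, and they again have the form $\phi_j(q_{i,\lambda})$. Keep a maximal independent subset. These vectors are supported on the skeletons of the $3^d$ cubes in $B_1$, which proves iv). ∎

The top cube $B$ admits a special choice. For $\lambda\in B\cap\Lambda$ we have $\deg p_\lambda\le\delta m_\ell$. Since the $p_\mu$ are a basis and $p_0=1$, we also have $p_\lambda(A)e_0=e_\lambda$. By (2) and $t(B)\ge h\delta$,

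$$e_\lambda\equiv p_\lambda(x)\,e_0\pmod{Q(B_{t(B)})}.$$

The class of $e_0$ is nonzero, because $e_0\mapsto1$ under the map that annihilates all relations. So the rank is one, and we replace the skeleton of the top cube by $\{0\}$. Then

$$c^B_{\lambda0}=p_\lambda. \tag{5}$$

Properties i) and ii) are unchanged. Property iii) remains true if the basis is triangular.

### B. The Cooley–Tukey-type factorization

Consider a cube $B$ of side $m=m_j$, $j\ge0$, inside the top cube. Let $D_B$ be the monic least common denominator of the $c^B_{\lambda\sigma}$, and put

$$E_B=x^{-\nu(D_B)}D_B .$$

This Laurent polynomial has leading term $1$. For an input $(s_\lambda)$ supported in the top cube, define

$$Y_{B,\sigma}=x^\sigma E_B\sum_{\lambda\in B\cap\Lambda}s_\lambda c^B_{\lambda\sigma}\qquad(\sigma\in\Sigma_B).$$

By Lemma 5, $Y_{B,\sigma}$ is a Laurent polynomial with exponents in the *window* $W_B=B_\eta$. A window has $O(m^d)$ points and contains the windows of the children.

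At level $-1$ we use $E_B=1$ and $W_B=B$, so the data are the monomials $s_\lambda x^\lambda$. At the top, (5) gives $Y_{B,0}=\sum s_\lambda p_\lambda$. In between, Proposition 6 ii) gives

$$Y_{B,\sigma}=\sum_C\sum_{\kappa\in\Sigma_C}\frac{U_{\sigma\kappa}}{E_C}\,Y_{C,\kappa},\qquad U_{\sigma\kappa}=x^{\sigma-\kappa}E_B\,c^B_{\kappa\sigma}, \tag{6}$$

where $C$ runs through the children of $B$. The sum has $O(1)$ terms. By Lemma 5, $U_{\sigma\kappa}$ and $E_C$ are Laurent polynomials whose exponents have norm at most $(\eta+1)m$.

We turn (6) into univariate convolutions. Choose an integer $L=O(m)$ that exceeds $2|w_i(\alpha)|$ for all $i$ and all $|\alpha|\le(2\eta+1)m$, and put

$$\omega=\sum_{i=1}^dL^{d-i}w_i .$$

On such vectors $\alpha$, the sign of $\omega(\alpha)$ is the sign of $\alpha$ for $\prec$. Hence $\omega$ is strictly increasing on $W_B$. It maps $W_B$ into an interval of length $O(m^d)$.

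Substitute $x^\alpha\mapsto z^{-\omega(\alpha)}$. Then $E_C$ becomes a polynomial in $z$ with constant term $1$, and $U_{\sigma\kappa}/E_C$ becomes a Laurent series $G_{\sigma\kappa}(z)$. Writing coefficients in square brackets, we obtain from (6)

$$Y_{B,\sigma}[\alpha]=\sum_{C,\kappa}\ \sum_{\beta\in W_B}G_{\sigma\kappa}[\omega(\beta-\alpha)]\;Y_{C,\kappa}[\beta]\qquad(\alpha\in W_B). \tag{7}$$

This consists of $O(1)$ Toeplitz products of size $O(m^d)$, with matrices independent of the input.

Let $\mathsf S_j$ be the direct sum of the maps (7) over the cubes of level $j$ in the top cube. The conversion to monomials has the factorization

$$\mathsf S_\ell\,\mathsf S_{\ell-1}\cdots\mathsf S_0. \tag{8}$$

Level $j$ has $O(N/m_j^d)$ cubes, so each factor costs $O(N\log N)$. There are $O(\log N)$ factors. This proves Theorem 2 i).

### C. The inverse transform

Let $\deg f\le n$. We use the construction above with $hn$ in place of $n$, so the unknown expansion $f=\sum s_\lambda p_\lambda$ is supported in the top cube.

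*Triangular bases.* Proposition 6 iii) now holds on all levels. Hence $\nu(U_{\sigma\kappa})\preceq0$, and every $G_{\sigma\kappa}$ is a power series. Equation (7) becomes

$$Y_{B,\sigma}[\alpha]=\sum_{C,\kappa}G_{\sigma\kappa}[0]\,Y_{C,\kappa}[\alpha]+\sum_{C,\kappa}\ \sum_{\substack{\beta\in W_B\\ \beta\succ\alpha}}G_{\sigma\kappa}[\omega(\beta-\alpha)]\,Y_{C,\kappa}[\beta]. \tag{9}$$

By induction on the level, $Y_{B,\sigma}[\alpha]$ depends only on the $s_\lambda$ with $\lambda\succeq\alpha$.

The second sum in (9) can be maintained by relaxed multiplication [11]. If $y_1,\dots,y_k$ arrive one at a time, each sum $\sum_{b<a}G[a-b]\,y_b$ can be made available before $y_a$ arrives, at a total cost of $O(k\log^2k)$. To do so, treat the first half recursively, add its contribution to the second half by one Toeplitz product, and treat the second half recursively. We run one such process for each term of (6), entering zeros at the positions that do not come from $W_B$.

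Now visit the points $\alpha$ of the top window in decreasing order. Only $O(1)$ windows on each level contain $\alpha$. For these cubes the second sums in (9) are already known. Proceed as follows.

1. If $\alpha\in\Lambda$ lies in the top cube, evaluate (9) from the bottom to the top with $s_\alpha$ temporarily set to zero. The result at the top is
$$y=\sum_{\lambda\succ\alpha}s_\lambda\,p_\lambda[\alpha].$$
Triangularity gives $s_\alpha=f[\alpha]-y$.
2. Evaluate (9) from the bottom to the top with the correct input, which is zero at all other points $\alpha$. Pass the coefficients obtained to the relaxed products.

These two steps cost $O(\log N)$ per point. The relaxed products cost $O(N\log^2N)$ per level. All operations are linear in $f$, and their order does not depend on $f$. This proves Theorem 2 ii).

*Orthogonal bases.* Here

$$s_\lambda=\frac1{\mathcal L(p_\lambda^2)}\sum_\alpha p_\lambda[\alpha]\,\mathcal L(x^\alpha f).$$

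The $O(N)$ numbers $\mathcal L(x^\alpha f)$ that occur form a correlation of the coefficients of $f$ with the moments of $\mathcal L$. They cost $O(N\log N)$. The remaining sums are given by the transpose of (8), which has a circuit of the same order of size [12]. This proves Theorem 2 iii).

### D. Construction of the circuits

We store elements of $K$ as reduced fractions. The following lemma is a version of Brown's evaluation method for greatest common divisors [13].

**Lemma 7.** *One operation in $K$ on fractions of degree at most $k$, including reduction of the result, takes $O(k^d\log^2(2k))$ operations in $\mathbb C$. If random numbers are drawn from a finite set $\Omega\subset\mathbb C$, the error probability is at most $(2k)^{O(1)}/|\Omega|$.*

*Proof.* Products and exact quotients are computed by Kronecker substitution. It remains to find the greatest common divisor $g$ of nonzero polynomials $f_1,f_2$ of degree $O(k)$.

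Make a random substitution $x_i\mapsto x_i+a_ix_1$ for $i\ge2$. This takes $O(k^{d-1})$ univariate Taylor shifts. Unless the top homogeneous part of $f_1$ vanishes at $(1,a_2,\dots,a_d)$, the leading coefficient of $f_1$ in $x_1$ is now constant. We may then take $g$ monic in $x_1$.

The monic greatest common divisor of $f_1(x_1,b)$ and $f_2(x_1,b)$ is $g(x_1,b)$, provided $b\in\mathbb C^{d-1}$ is not a zero of the resultant of $f_1/g$ and $f_2/g$. This resultant is nonzero and has degree $O(k^2)$. Let $b$ run through a random translate of a product grid with side $O(k)$, interpolate $g$, and undo the substitution.

Each of the $O(k^{d-1})$ univariate evaluations, greatest common divisors and interpolations costs $O(k\log^2(2k))$ [14]. The Schwartz–Zippel lemma gives the error bound. ∎

We now carry out Proposition 6 level by level. By its part iv), the cubes needed for the top cube lie within distance $O(\sum_jm_j)=O(n)$ of the origin. So only recurrence coefficients with $|\lambda|=O(n)$ are read, and level $j$ has $O(N/m_j^d)$ relevant cubes.

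The reduced data on level $j$ have degree $O(m_j)$. For the $c^B_{\kappa\sigma}$ this is Lemma 5. Each entry of a list vector $\phi_j(q_{i,\lambda})$ is a combination of entries of a single projection, with multipliers of degree at most one, so Lemma 5 applies again. This is the reason for keeping images of original relations in the lists: it prevents degrees from accumulating between levels.

Each cube thus requires $O(1)$ operations in $K$ on fractions of degree $O(m_j)$. We also carry the vector $\phi_j(e_0)$ from level to level. Dividing by its single entry at the top gives the normalization (5).

It remains to find the $D_B$ without listing all the $c^B_{\lambda\sigma}$. Choose independent random $\gamma_\lambda\in\Omega$, and compute the vectors

$$\phi_B\Bigl(\sum_{\lambda\in B\cap\Lambda}\gamma_\lambda e_\lambda\Bigr)$$

recursively by Proposition 6 ii). Their entries also have degree $O(m_j)$, and their least common denominator divides $D_B$.

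For each irreducible factor of $D_B$, some $D_Bc^B_{\lambda\sigma}$ is not divisible by that factor. The choices of $(\gamma_\lambda)$ for which it divides all the sums $\sum_\lambda\gamma_\lambda D_Bc^B_{\lambda\sigma}$ therefore lie in a proper linear subspace. There are $O(m_j)$ factors. So the computed denominator equals $D_B$, except with probability $O(m_j)/|\Omega|$.

Finally, the required coefficients of each $G_{\sigma\kappa}$ are obtained by one series division of length $O(m_j^d)$.

By Lemma 7 each level costs $O(N\log^2N)$. Taking $\Omega=\{1,\dots,n^c\}$ with a sufficiently large constant $c$ makes the total error probability at most $1/n$. We abort if a degree bound is exceeded, so the bound on the cost holds for every run. This proves Theorem 2 iv). ∎

## V. Application to signal models and future work

We first return to finite models. Van der Hoeven and Lecerf [15] proved the following. For fixed $d$ and any fixed set of $L$ points in $\mathbb C^d$, a polynomial of degree at most $k$ can be evaluated at all the points in $(L+k^d)\log^{O(1)}(L+k^d)$ operations, after a precomputation that does not involve its coefficients.

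**Corollary 8.** *Let $(p_\lambda)$ be a local basis, let $\Lambda'\subseteq\{\lambda\in\Lambda:|\lambda|\le n\}$, and let $X\subset\mathbb C^d$ be any set of $O(N)$ points.*

*i) After precomputation, $\mathsf F=(p_\lambda(\alpha))_{\alpha\in X,\lambda\in\Lambda'}$ and its transpose can be applied in $N\log^{O(1)}N$ operations.*

*ii) If the columns of $\mathsf F$ are nonzero and orthogonal for some positive weights on $X$, the same bound holds for a left inverse.*

*iii) If the basis is triangular or orthogonal, the product of two expansions with indices $|\lambda|\le n$ can be expanded in the basis in $O(N\log^3N)$ operations, after precomputation.*

*Proof.* For i), combine Theorem 2 i) with [15]. Over $\mathbb C$, an arithmetic algorithm for a linear map can be made linear and then transposed at constant overhead [12, Ch. 13]. In ii), a left inverse is the conjugate transpose of $\mathsf F$ between two diagonal matrices. For iii), convert to monomials, multiply, and convert back. ∎

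Part i) covers the Fourier transform of every finite model with at most $O(N)$ nodes whose basis is such a subset $\Lambda'$, whatever the boundary ideal. The precomputation that depends on $X$ is not included in Theorem 2 iv). Part iii) is fast filtering.

The main examples come from root systems. Fix a reduced root system of rank $d$ with fundamental weights $\varpi_i$, and identify its dominant weights with $\mathbb N^d$. Write $\mu\le\lambda$ if $\lambda-\mu$ is a nonnegative real combination of simple roots.

Let $M_\lambda$ be the sum of the exponentials over the Weyl orbit of $\lambda$, regarded as a function on the compact torus. Put $x_i=M_{\varpi_i}$. The invariant trigonometric polynomials form the ring $\mathbb C[x]$, and $x^\lambda-M_\lambda$ is a combination of the $M_\mu$ with $\mu<\lambda$ [16]. Up to scaling, the $M_\lambda$ are the multivariate Chebyshev polynomials.

**Proposition 9.** *Suppose that the polynomials*

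$$P_\lambda=M_\lambda+\sum_{\mu<\lambda}u_{\lambda\mu}M_\mu$$

*are pairwise orthogonal for a nonzero, nonnegative, integrable weight on the torus. Then they form a triangular local basis, with constants depending only on the root system.*

*Proof.* Let $w_1$ be the sum of the positive coroots, and let $w_2,\dots,w_d$ be $d-1$ of the coordinates. The form $w_1$ is positive on the simple roots and takes positive integer values on the fundamental weights. Since $P_\lambda-x^\lambda$ contains only monomials $x^\mu$ with $\mu<\lambda$, the basis is triangular and $\deg P_\lambda\le w_1(\lambda)$.

The expansion of $x_iP_\lambda$ contains $P_\mu$ only if $\mu\le\lambda+\varpi_i$. On the torus $\overline{x_i}=x_{i^*}$ for some index $i^*$, so

$$\langle x_iP_\lambda,P_\mu\rangle=\langle P_\lambda,x_{i^*}P_\mu\rangle .$$

This vanishes unless $\lambda\le\mu+\varpi_{i^*}$. Hence $-\varpi_{i^*}\le\mu-\lambda\le\varpi_i$, which confines $\mu-\lambda$ to a fixed finite set. ∎

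This is the standard argument for Pieri rules. It applies to the Heckman–Opdam polynomials with nonnegative multiplicities [17] and to the Macdonald polynomials with $0<q,t<1$ [18]. It also applies to the Koornwinder polynomials in the range where their orthogonality measure is a positive weight on the torus [19]. For type $BC_d$ one uses the weight lattice of $C_d$.

**Corollary 10.** *For any family as in Proposition 9, an expansion $\sum_{|\lambda|\le n}s_\lambda P_\lambda$ can be evaluated on a uniform grid of $O(N)$ points of the torus, and recovered from these values, in $O(N\log^3N)$ operations. The expansion of a product of two such sums has the same cost. Given the recurrence coefficients of the family, these bounds include the randomized precomputation.*

*Proof.* Both $(P_\lambda)$ and $(M_\lambda)$ are triangular local bases, and the recurrence coefficients of the latter are read off from the Weyl orbits. Theorem 2 converts between them in either direction, through the monomials in $x$. The frequencies that occur have size $O(n)$. So an ordinary $d$-dimensional FFT on a grid of side $O(n)$ converts between coefficients in the $M_\lambda$ and sampled values. Products are treated as in Corollary 8 iii). ∎

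For type $A_3$ and constant weight we recover the model of [3], where the decomposition property gives a smaller logarithmic factor. Corollary 10 shows that the transform stays quasi-linear when this model is deformed to the Heckman–Opdam or Macdonald polynomials.

Our bounds concern exact arithmetic in fixed dimension. The constants grow rapidly with $d$, and we make no claim about numerical stability or practical running times. It remains open whether the inverse is quasi-linear for local bases that are neither triangular nor orthogonal. We have also not treated finite systems of commuting local shifts that do not come from an infinite local basis.
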